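\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{enumerate}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}

\renewcommand{\hat}{\widehat}
\renewcommand{\tilde}{\widetilde}
\renewcommand{\Pr}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\bA}{\mathbf{A}}
\newcommand{\bP}{\mathbf{P}}
\DeclareMathOperator{\avg}{avg}

\begin{document}

\title{The Critical Dimension for Universally Consistent\\ Nearest Neighbor Vertex Classification}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine how fast the dimension $d$ of an adjacency spectral embedding may grow if $k$-nearest-neighbors is to reach the Bayes error on every exchangeable random graph. The transition occurs where the kissing number $\tau_d$ is $(\log n)^{1+o(1)}$, so the critical dimension has order $\log\log n$. Below it, for every link function and every distribution of labels, all values of $k$ outside a set of vanishing logarithmic density are asymptotically Bayes optimal. Above it, there is a random dot product graph with Bayes error zero on which all values of $k$ fail simultaneously. No sequence $k_n$ fixed in advance is universally consistent, however slowly $d$ grows. The main tool is a form of Stone's geometric lemma in which averaging over $k$ replaces the constant $\tau_d$ by one. The same transition holds for observed features in Hilbert space.
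\end{abstract}

\section{Introduction}

In statistical pattern recognition one is handed independent copies of a pair $(X,Y)$, with $X\in\R^d$ and $Y\in\{0,1\}$, and must predict the label of a new feature vector. \citet{stone} proved that a vote among the $k$ nearest neighbors has error converging to the Bayes error $L^*$, whatever the law of $(X,Y)$, as soon as $k\to\infty$ and $k/n\to0$. \citet{stp} carried this over to graphs. Their features are the hidden positions of the vertices of a random dot product graph, and their neighbors are found in the embedding given by the leading $d$ eigenvectors of the adjacency matrix.

Both theorems keep $d$ fixed. A general exchangeable graph has a link function of infinite rank, and then $d$ has to grow with $n$. As \citet[Section~6.2]{stp} point out, Stone's theorem says nothing about that regime. This paper settles what happens there.

Let $\tau_d$ be the kissing number, the largest number of unit vectors in $\R^d$ with pairwise angles at least $60^\circ$. We study the classifier of \citet{stp}, with ties broken by a perturbation of size $1/n$. Suppose $d_n\to\infty$ and $d_n=o(n)$. For dense graphs, and for sparse graphs whose degrees grow like a power of $n$, we prove the following.
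\begin{enumerate}[(a)]
\item If $\tau_{d_n}\le \log n/(\log\log n)^3$, then for \emph{every} exchangeable graph model and every $\epsilon>0$, the values of $k$ with error above $L^*+\epsilon$ satisfy $\sum 1/k=o(\log n)$. Drawing $k$ with probability proportional to $1/k$ therefore gives a universally consistent rule (Theorem~\ref{thm:pos}).
\item If $\tau_{d_n}\ge(\log n)^\gamma$ with $\gamma>1$, then there is a model with $L^*=0$ whose leave-one-out error stays away from zero for \emph{all} $k$ at once. Tuning $k$ cannot help (Theorem~\ref{thm:neg}).
\item For every sequence $k_n=o(n)$, and however slowly $d_n$ grows, there is a model with $L^*=0$ whose error exceeds $0.99$ infinitely often (Theorem~\ref{thm:fixed}). The exceptional set in (a) is thus unavoidable.
\end{enumerate}
The classical bounds $2^{(0.2075-o(1))d}\le\tau_d\le2^{(0.401+o(1))d}$ \citep{wyner,kl} place $d_n\le2.49\log_2\log n$ in case (a) and $d_n\ge4.82\log_2\log n$ in case (b). The distance between these two constants reflects only the bounds used for $\tau_d$.

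The obstacle to consistency is the presence of hubs, points that appear in far more than their share of neighbor lists. A point can belong to as many as $\tau_dk$ lists, so when $d$ grows a set of very small probability can decide almost every vote. We prove that the same points cannot remain hubs across many scales of $k$. For any $n$ points in $\R^d$ whose distances have polynomially bounded ratios, the nearest neighbor matrix averaged over $k$ is nearly doubly stochastic once $\log n$ slightly exceeds $\tau_d$ (Theorem~\ref{thm:hub}). This statement is deterministic. Consequently (a) needs no smoothness, eigengap, eigenvalue decay or positive definiteness, and it tolerates embedding coordinates that are pure noise.

Section~\ref{sec:rel} reviews earlier work and section~\ref{sec:frame} sets up the model and the classifier. The geometric theorem is proved in section~\ref{sec:hub}. Section~\ref{sec:pos} derives (a) from it, and section~\ref{sec:neg} proves (b) and (c). Section~\ref{sec:ext} treats observed features and weighted votes.

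\section{Related Work}\label{sec:rel}

The closest result on graphs is that of \citet{tsp}. They allow infinite rank and growing dimension, for continuous universal kernels on a compact space, and they replace nearest neighbors by linear classifiers fitted with a convex loss. \citet{lei} estimates infinite-dimensional latent positions under spectral conditions, and \citet{taing} study estimation when a low-rank graph is embedded in the wrong dimension. None of these papers proves consistency of nearest neighbors in growing dimension.

For observed features in a Hilbert space, $k$-nearest-neighbors is not universally consistent. This was shown by \citet{cg} using an example of \citet{preiss}; see also \citet{ckp}. \citet{bbw} recover consistency by projecting on $d$ coordinates and using held-out labels to select $d$ and $k$. Their argument compares the selected rule with rules of fixed dimension, so it does not tell us which growing dimensions are safe. Rules of a different design are universally consistent in all separable metric spaces \citep{hksw}. Our question concerns the nearest neighbor rule itself.

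The bound $\tau_dk$ on the number of lists containing a point is the form of Stone's lemma found in \citet{mttv}. Hubs are studied as an effect of high dimension in \citet{rni}. The function $h$ of section~\ref{sec:hub} is an empirical version, averaged over $k$, of the neighbor-selection density of \citet{gpww}. A central difficulty in our proof is mass lying near the boundaries of balls. \citet{hochman} controls such mass in fixed dimension, using the fact that spheres have lower dimension than the ambient space. We use a second moment argument, which gives the dependence on $d$ needed for the threshold.

Our counterexamples are built from a familiar piece, a heavy atom surrounded by a spherical code. It appears in lower bounds for maximal operators \citep{shvidkoy}, and iterating such configurations to defeat differentiation theorems goes back to Preiss's work, as explained in \citet{ckp}. Here the iteration must defeat every $k$, fit within the critical dimension, and survive the spectral embedding.

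\section{Framework}\label{sec:frame}

A \emph{model} consists of a law for a pair $(X,Y)\in\mathcal X\times\{0,1\}$, where $\mathcal X$ is a standard Borel space, and a symmetric measurable link function $\kappa:\mathcal X^2\to[0,1]$. Let $(X_i,Y_i)$, $i\in[n]$, be independent copies of $(X,Y)$ and let $\rho=\rho_n\in(0,1]$. Put $\bP_{ij}=\rho\,\kappa(X_i,X_j)$ for $i\ne j$ and $\bP_{ii}=0$. Given the sample, the adjacency matrix $\bA$ is symmetric and hollow, with independent Bernoulli$(\bP_{ij})$ entries above the diagonal. When $\mathcal X\subset\ell^2$ and $\kappa(x,x')=\langle x,x'\rangle$ we speak of a random dot product graph.

Expand $\kappa=\sum_l\lambda_l\,\phi_l\otimes\phi_l$ in $L^2$, where the $\lambda_l$ are the nonzero eigenvalues and the $\phi_l$ are orthonormal. The eigenvalue equation gives $|\phi_l|\le1/|\lambda_l|$. The graph depends on $X_i$ only through $\Phi(X_i)=(\phi_l(X_i))_l$, so we define
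\[
\eta(X)=\E[Y\mid\Phi(X)],\qquad L^*=\E\min\{\eta(X),1-\eta(X)\}.
\]
Given $\bA$ and all the $\Phi(X_i)$, the labels are independent Bernoulli$(\eta(X_i))$. Hence no rule based on the graph and the other labels has error below $L^*$. In a random dot product graph, $\Phi(X)$ lists the rescaled coordinates of $X$ in an eigenbasis of its second moment operator. It determines $X$ almost surely, and $L^*$ is then the usual Bayes error.

Let $\hat\lambda_1,\dots,\hat\lambda_d$ be the $d=d_n$ eigenvalues of $\bA$ of largest magnitude. Choose orthonormal eigenvectors $\hat u_1,\dots,\hat u_d$, each supported on one connected component. Vertex $i$ is embedded at
\[
Z_i=\big(|\hat\lambda_l|^{1/2}\hat u_l(i)\big)_{l\le d}+\xi_i,
\]
where the $\xi_i$ are independent and uniform on the ball of radius $1/n$ in $\R^d$. The $\xi_i$ break ties and keep distinct vertices from being extremely close.

Let $N_k(i)$ be the set of the $k$ vertices $j\ne i$ with $Z_j$ nearest to $Z_i$, and let $\hat\eta_k(i)$ be the average of their labels. The leave-one-out error and its expectation are
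\[
\hat L_n(k)=\frac1n\sum_{i=1}^n\mathbb I\big\{Y_i\ne\mathbb I\{\hat\eta_k(i)>1/2\}\big\},\qquad L_n(k)=\E\hat L_n(k).
\]
Throughout, $I$ is a uniformly random vertex independent of everything else. Thus $L_n(k)$ is the probability of misclassifying $I$ when all other labels are observed.

To a probability distribution $\pi$ on $\{1,\dots,n-1\}$, thought of as a random choice of $k$, we attach
\begin{equation}\label{eq:w}
w_i=\sum_{k\ge i}\frac{\pi_k}{k},\qquad q=\max_i\, i\,w_i .
\end{equation}
Here $w_i$ is the average weight given to the $i$th neighbor. The $w_i$ are nonincreasing and sum to one, so $1/H\le q\le1$, where $H=\sum_{k<n}1/k$. For the \emph{logarithmic} distribution $\pi_k=1/(kH)$ we have $q\le2/H$.

We write $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_1$ for the spectral, Frobenius and trace norms of a matrix. The following is Theorem~5.2 of \citet{lr}, with the diagonal absorbed in the constant.

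\begin{proposition}[\citealp{lr}]\label{prop:lr}
There is an absolute constant $C_0\ge1$ with the following property. Let $\bP$ be a symmetric $n\times n$ matrix of probabilities, each at most $\Delta/n$, where $\Delta\ge\log n$. If the graph $\bA$ has independent edges with these probabilities, then $\|\bA-\bP\|\le C_0\sqrt\Delta$ with probability at least $1-1/n$.
\end{proposition}

\section{Averaging Out the Hubs}\label{sec:hub}

Let $V\subset\R^d$ be a set of $n\ge3$ points such that the distances from any one point to the others are distinct. Write $R_z(y)$ for the rank of $y$ among $V\setminus\{z\}$ by distance from $z$, and $N_k(z)=\{y:R_z(y)\le k\}$. The total weight that $y$ receives from the other points is
\[
h(y)=\sum_{z\ne y}w_{R_z(y)} .
\]
Its average over $V$ is one. Our main geometric result says that it is close to one at most points.

\begin{theorem}\label{thm:hub}
Suppose the ratio of the largest to the smallest distance in $V$ is at most $\Gamma$, where $\Gamma\ge n$. Then for every $\pi$,
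\begin{equation}\label{eq:hub}
\frac1n\sum_{y\in V}|h(y)-1|\le C\Big(q\,d\,\tau_d\,\big(d\log 2d+\log\log\Gamma\big)\Big)^{1/4},
\end{equation}
where $C$ is an absolute constant.
\end{theorem}

Three lemmas prepare the proof. The first is classical.

\begin{lemma}[\citealp{stone,mttv}]\label{lem:stone}
For each $y$ and $k$, at most $\tau_dk$ points $z$ have $R_z(y)\le k$.
\end{lemma}
\begin{proof}
Among these points select the one, $z$, farthest from $y$. Any other such point that makes an angle below $60^\circ$ with $z$, as seen from $y$, is closer to $z$ than $y$ is. There are at most $k-1$ of them. Remove them together with $z$, and repeat. The selected directions are pairwise at least $60^\circ$ apart, so there are at most $\tau_d$ rounds.
\end{proof}

The second is an instance of the polynomial method for spherical codes \citep{dgs}.

\begin{lemma}\label{lem:acute}
If $U,U'$ are i.i.d.\ random unit vectors in $\R^d$, then $\Pr[\langle U,U'\rangle>1/(2d)]\ge1/(4d)$.
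\end{lemma}
\begin{proof}
Let $S=\langle U,U'\rangle$. Then $\E S=\|\E U\|^2\ge0$ and $\E S^2=\|\E UU^\top\|_F^2\ge1/d$. So $(S+1)(S-\frac1{2d})$ has expectation at least $\frac1{2d}$. It is at most $2$, and it is nonpositive unless $S>\frac1{2d}$.
\end{proof}

The third shows that little weight is exchanged at any one length scale. Let $b(z,r)$ count the points of $V$, including $z$, in the open ball of radius $r$ about $z$. Thus $R_z(y)=b(z,\|z-y\|)$. Set
\[
a=12d,\qquad Q=q^{-1}(1+8a)^d\log_2(4a\Gamma),\qquad\theta=q(1+\log Q).
\]
Call $z$ \emph{regular} if $b(z,ar)\le Q\,b(z,r)$ for all $r>0$.

\begin{lemma}\label{lem:reg}
\begin{enumerate}[(i)]
\item At most $qn$ points are not regular.
\item If $z$ is regular and $t>0$, the sum of $w_{R_z(y)}$ over all $y$ with $t\le\|z-y\|<at$ is at most $\theta$.
\item If $y\in V$ and $t>0$, the sum of $w_{R_z(y)}$ over all regular $z$ with $t\le\|z-y\|<at/2$ is at most $\tau_d\theta$.
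\end{enumerate}
\end{lemma}
\begin{proof}
(i) A ball of radius $2ar$ can be covered by $(1+8a)^d$ open balls of radius $r/2$. Within each of them the sum of $1/b(z,r)$ is at most one. Hence
\begin{equation}\label{eq:doubling}
\sum_z\frac{b(z,2ar)}{b(z,r)}=\sum_{y}\ \sum_{z:\|z-y\|<2ar}\frac1{b(z,r)}\le n(1+8a)^d .
\end{equation}
Suppose $b(z,ar)>Q\,b(z,r)$. Then $ar$ exceeds the smallest distance in $V$, and $r$ is at most the largest. Rounding $r$ down to a power of two $r'$ gives $b(z,2ar')>Q\,b(z,r')$, and there are at most $\log_2(4a\Gamma)$ possible values of $r'$. Apply Markov's inequality to Eq.~\eqref{eq:doubling} for each of them.

(ii) The ranks in question are distinct integers in $[b(z,t),Q\,b(z,t)]$, and $w_i\le q/i$.

(iii) Let $M=b(y,at/2)$. There are at most $M$ terms. For each of them,
\[
R_z(y)\ge b(z,t)\ge b(z,at)/Q\ge M/Q .
\]
By Lemma~\ref{lem:stone}, the $j$th smallest of these ranks is also at least $j/\tau_d$. The sum is therefore at most $q\tau_d\int_0^M\min\{Q/M,1/x\}\,dx=\tau_d\theta$.
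\end{proof}

We will bound the second moment of $h$ by counting pairs of points $z,z'$ that both list $y$. If $y$ is well inside the ball of $z$ and $z'$ is close to $y$, then $z'$ also uses up a place in the list of $z$. Such pairs give the main term. The others arise when $y$ is near the boundary of the ball. By Lemma~\ref{lem:acute} we need only count those with an acute angle at $y$, and for these the depth of $z'$ inside the ball nearly determines $\|z'-y\|$.

\begin{proof}[Proof of Theorem~\ref{thm:hub}]
An \emph{arc} is a triple $e=(z,k,y)$ with $z$ regular and $y\in N_k(z)$. Its \emph{head} is $y$ and its \emph{mass} is $\pi_k/k$. The mass of a pair of arcs is the product of their masses. Let $r_k(z)$ be the distance from $z$ to its $k$th neighbor, and define
\[
|e|=\|z-y\|,\qquad\sigma(e)=r_k(z)-|e|,\qquad T(e)=\big[\min\{\sigma(e)/2,|e|\},\ |e|\big].
\]
Let $h_0(y)$ be the mass of the arcs with head $y$, and write $\avg$ for the average over $y\in V$. Then $h_0\le h$, and $1-q\le\avg h_0\le1$ by Lemma~\ref{lem:reg}(i). The sum $\sum_yh_0(y)^2$ is the mass of all ordered pairs $e=(z,k,y)$, $e'=(z',k',y)$ with a common head.

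\emph{Step 1: pairs with disjoint intervals.} Suppose $T(e')$ lies to the left of $T(e)$. Then $|e'|<|e|$, so $z'\neq z$, and $|e|+2|e'|<r_k(z)$. The closed ball of radius $|e'|$ about $z'$ is thus inside the open ball of radius $r_k(z)$ about $z$. The first ball holds $R_{z'}(y)+1$ points and the second holds $k$. Hence $z'\in N_k(z)$ and $R_{z'}(y)<k$.

For fixed $(z,k,z')$, the possible arcs $e'$ therefore have mass at most
\[
\sum_{i<k}w_i=\sum_{k'<k}\pi_{k'}+(k-1)w_k\le\sum_{k'<k}\pi_{k'}+q .
\]
Multiply by $\pi_k/k$ and sum over the $k$ choices of $z'$, then over $k$ and $z$. The result is at most $n(\frac12+q)$. Counting both orders, pairs with disjoint intervals have mass at most $n(1+2q)$.

\emph{Step 2: pairs with overlapping intervals.} For each $y$ choose $t=t(y)>0$ to maximize the mass of the set $\mathcal C(y)$ of arcs $e$ with head $y$ and $t\in T(e)$. Call the maximum $m(y)$. If $T(e)$ meets $T(e')$ and $|e'|\le|e|$, then $|e'|\in T(e)$. So the overlapping pairs with head $y$ have mass at most $2h_0(y)m(y)$, and
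\begin{equation}\label{eq:second}
\avg h_0^2\le1+2q+2\avg(h_0m).
\end{equation}

\emph{Step 3: bounding $m$.} Call a pair of arcs in $\mathcal C(y)$ \emph{acute} if the angle between $z-y$ and $z'-y$ has cosine above $1/(2d)$. Apply Lemma~\ref{lem:acute} to the direction of an arc drawn from $\mathcal C(y)$ in proportion to its mass. It follows that the acute pairs with $|e'|\le|e|$ have mass at least $m(y)^2/(8d)$. Those with $|e|<2d|e'|$ have mass at most $m(y)\tau_d\theta$, by Lemma~\ref{lem:reg}(iii). Let $S(y)$ be the mass of those with $|e|\ge2d|e'|$. Then $m^2\le8d(\tau_d\theta m+S)$, and so
\begin{equation}\label{eq:m}
m(y)\le8d\tau_d\theta+\sqrt{8d\,S(y)} .
\end{equation}

Take a pair counted by $S(y)$. The law of cosines gives
\[
\|z-z'\|^2<|e|^2+|e'|^2-\frac{|e||e'|}{d}\le|e|^2-\frac{|e||e'|}{2d}\le\Big(|e|-\frac{|e'|}{4d}\Big)^2 .
\]
Thus the depth $D=r_k(z)-\|z-z'\|$ exceeds $|e'|/(4d)$. Since $z'\ne z$, this implies $z'\in N_k(z)$. On the other hand $t$ lies in both intervals, so $\min\{\sigma(e)/2,|e|\}\le t\le|e'|<|e|$. This forces $\sigma(e)\le2|e'|$, and hence $D\le\sigma(e)+|e'|\le3|e'|$. We conclude that
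\[
D/3\le|e'|<a\,D/3 .
\]
The number $D$ depends on $(z,k,z')$ and not on $y$. By Lemma~\ref{lem:reg}(ii), for fixed $(z,k,z')$ the possible arcs $e'$, over all heads $y$, have mass at most $\theta$. Summing as in Step~1 gives $\avg S\le\theta$.

\emph{Step 4: conclusion.} Put $\varepsilon=d\tau_d\theta$, so that $q\le d\theta\le\varepsilon$. Eqs.~\eqref{eq:second} and \eqref{eq:m} and the Cauchy--Schwarz inequality give
\[
\avg h_0^2\le1+18\varepsilon+2\sqrt{8\varepsilon}\,(\avg h_0^2)^{1/2}.
\]
If $\varepsilon\le1$, this implies $\avg h_0^2\le1+O(\sqrt\varepsilon)$. Since $\avg h_0\ge1-q$, we get $\avg(h_0-1)^2=O(\sqrt\varepsilon)$. Also $\avg(h-h_0)\le q$, so $\avg|h-1|=O(\varepsilon^{1/4})$. If $\varepsilon>1$ the same bound holds because $\avg|h-1|\le2$. Finally, $1/q\le1+\log\Gamma$ shows that $1+\log Q=O(d\log2d+\log\log\Gamma)$.
\end{proof}

\begin{remark}
Some bound on $\Gamma$ is necessary. Let $d\ge5$, let $u=(1,\dots,1)/\sqrt d$, and let $\Lambda$ be large. Take the points $\Lambda^je_1,\dots,\Lambda^je_d,\Lambda^ju$ for $1\le j\le n/(d+1)$, slightly perturbed. The first $2(j-1)$ neighbors of $\Lambda^je_i$ alternate between its own ray and the ray of $u$. With logarithmic $\pi$ and $n\to\infty$, that ray receives half of all the weight while holding a fraction $1/(d+1)$ of the points.
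\end{remark}

\section{Consistent Vertex Classification}\label{sec:pos}

Theorem~\ref{thm:hub} says that a random neighbor of a random vertex is itself almost uniformly distributed. This takes the place of the first of Stone's three conditions, and leads to the following result.

\begin{theorem}\label{thm:pos}
Suppose $n\rho_n/\sqrt{\log n}\to\infty$, $d_n\to\infty$ and $\tau_{d_n}\le\log n/(\log\log n)^3$ for large $n$. Then for every model,
\[
\frac1{\log n}\sum_{k=1}^{n-1}\frac{L_n(k)-L^*}{k}\longrightarrow0 .
\]
More generally, replace the bound on $\tau_{d_n}$ by the condition that distributions $\pi=\pi^{(n)}$ satisfy
\begin{equation}\label{eq:cond}
q\,d_n\,\tau_{d_n}\big(d_n\log2d_n+\log\log n\big)\to0 .
\end{equation}
Then $\sum_k\pi_kL_n(k)\to L^*$ for every model.
\end{theorem}

The first statement follows from the second with logarithmic $\pi$, because then $q=O(1/\log n)$ and $d_n=O(\log\log n)$. We therefore assume Eq.~\eqref{eq:cond}. Draw $k$ from $\pi$, and let $J$ be uniform on $N_k(I)$. By the \emph{data} we mean the sample, the graph and the $\xi_i$.

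\begin{lemma}\label{lem:transfer}
If $f_1,\dots,f_n\in[0,1]$ are functions of the data, then $\E f_J\le\E f_I+o(1)$.
\end{lemma}
\begin{proof}
We have $\|Z_i-\xi_i\|^2\le\|\bA\|\le n$, so for large $n$ all distances are at most $n$. The $\xi_i$ make the distances distinct almost surely, and give $\Pr[\|Z_i-Z_j\|\le n^{-4}]\le n^{-3}$. So Theorem~\ref{thm:hub} applies with $\Gamma=n^5$, with probability at least $1-1/n$. Given the data, $J=j$ has probability $h(Z_j)/n$. The claim follows from Eqs.~\eqref{eq:hub} and \eqref{eq:cond}.
\end{proof}

Next we show that neighbors are close, first in the embedding and then in the latent space. Proposition~\ref{prop:lr} with $\Delta=\max\{n\rho,\log n\}$ gives
\begin{equation}\label{eq:conc}
\|\bA-\bP\|=o_{\Pr}(n\rho).
\end{equation}
Write $\tilde Z_i=Z_i/\sqrt\rho$, and note that $\|\xi_i\|/\sqrt\rho\le1/(n\sqrt\rho)\to0$.

\begin{lemma}\label{lem:close}
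$\|\tilde Z_I-\tilde Z_J\|\to0$ in probability.
\end{lemma}
\begin{proof}
We have $\sum_i\|Z_i-\xi_i\|^2\le d\|\bA\|$ and $\|\bP\|\le n\rho$. So with probability tending to one, $\sum_i\|\tilde Z_i\|^2\le3dn$, and at most $3n/d$ of the $\tilde Z_i$ lie outside the ball of radius $d$. Partition that ball into at most $M=(1+4d^2)^d$ cells of diameter at most $1/d$. Cells with fewer than $m=n/(Md)$ points hold at most $n/d$ points in total.

Suppose $\tilde Z_I$ lies in any other cell and $\|\tilde Z_I-\tilde Z_J\|>1/d$. Then $J$ has rank at least $m$ among the neighbors of $I$. This has probability at most $\sum_{i\ge m}w_i\le q(1+\log(Md))$, which tends to zero by Eq.~\eqref{eq:cond}.
\end{proof}

\begin{lemma}\label{lem:eig}
For each fixed $l$, $\phi_l(X_I)-\phi_l(X_J)\to0$ in probability.
\end{lemma}
\begin{proof}
Write $\lambda=\lambda_l$ and $v=(\phi_l(X_i))_{i\le n}$. Each coordinate of $\bP v/(n\rho)-\lambda v$ has second moment $O(1/n)$. With Eq.~\eqref{eq:conc} this gives $\|\bA v/(n\rho)-\lambda v\|=o_{\Pr}(\sqrt n)$. Let $v'$ be the projection of $v$ on the eigenvectors of $\bA$ whose eigenvalues have magnitude at least $n\rho|\lambda|/2$. Then
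\[
\|v-v'\|\le\frac2{|\lambda|}\,\|\bA v/(n\rho)-\lambda v\|=o_{\Pr}(\sqrt n).
\]
By Weyl's inequality and $\|\bP\|_F\le n\rho$, with probability tending to one there are at most $16/\lambda^2\le d_n$ such eigenvalues. All of them are then used in the embedding. Hence $v'_i=\langle\beta,(Z_i-\xi_i)/\sqrt\rho\rangle$, where $\beta_j=\langle\hat u_j,v\rangle(\rho/|\hat\lambda_j|)^{1/2}$ for those eigenvalues and $\beta_j=0$ for the rest. Moreover $\|\beta\|^2\le2\|v\|^2/(n|\lambda|)\le2/|\lambda|^3$.

It follows that $\phi_l(X_I)-\langle\beta,\tilde Z_I\rangle\to0$ in probability. By Lemma~\ref{lem:transfer} the same holds with $J$ in place of $I$. Lemma~\ref{lem:close} finishes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:pos}]
Given $\epsilon>0$, choose $g:\mathcal X\to[0,1]$, a Lipschitz function of finitely many $\phi_l$, with $\E|\eta(X)-g(X)|\le\epsilon$. Lemma~\ref{lem:transfer} gives $\E|\eta(X_J)-g(X_J)|\le\epsilon+o(1)$, and Lemma~\ref{lem:eig} gives $\E|g(X_I)-g(X_J)|\to0$. As $\epsilon$ is arbitrary, $\E|\eta(X_I)-\eta(X_J)|\to0$.

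Given the embedding and the $\Phi(X_i)$, the labels are independent with means $\eta(X_i)$. Therefore
\begin{equation}\label{eq:L1}
\sum_k\pi_k\,\E|\hat\eta_k(I)-\eta(X_I)|\le\sum_k\frac{\pi_k}{2\sqrt k}+\E|\eta(X_J)-\eta(X_I)|\to0,
\end{equation}
where we used $\sum_k\pi_k/\sqrt k\le\sqrt{w_1}\le\sqrt q$. The plug-in inequality $0\le L_n(k)-L^*\le2\E|\hat\eta_k(I)-\eta(X_I)|$ \citep[Theorem~2.2]{dgl} completes the proof.
\end{proof}

\section{Inconsistent Vertex Classification}\label{sec:neg}

We now show that neither the bound on the dimension nor the averaging over $k$ can be removed from Theorem~\ref{thm:pos}. In this section $d_n=o(n)$ and $\Delta:=n\rho_n\ge n^\delta$ for some fixed $\delta>0$. All statements remain valid along subsequences of $n$.

\begin{theorem}\label{thm:neg}
Let $\gamma>1$ and $0<\epsilon<1-1/\gamma$. There are a random dot product graph model in $\ell^2$ with $L^*=0$ and a constant $c>0$ with the following property. If $\tau_{d_n}\ge(\log n)^\gamma$, then with probability tending to one,
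\[
\min_{k\le cn}\hat L_n(k)\ge1-\frac1\gamma-\epsilon
\qquad\text{and}\qquad
\min_{1\le k<n}\hat L_n(k)\ge\frac c{40}.
\]
\end{theorem}

\begin{theorem}\label{thm:fixed}
Let $d_n\to\infty$, $k_n=o(n)$ and $\epsilon>0$. There is a random dot product graph model in $\ell^2$ with $L^*=0$ and $\limsup_nL_n(k_n)\ge1-\epsilon$.
\end{theorem}

Both models are trees of spherical codes. The codes need some room to spare, so let $D(M)$ be the least $D$ such that $\R^D$ contains $M$ unit vectors at mutual distances at least $1+1/(4D)$. The next lemma uses the projection argument familiar from \citet{kl}.

\begin{lemma}\label{lem:code}
There is an absolute constant $c_1>0$ such that, for all large $d$, $M\le c_1\tau_d$ implies $D(M)\le d-2$. In particular $D(M)=O(\log2M)$.
\end{lemma}
\begin{proof}
Take a kissing configuration of size $\tau_d$ and a uniformly random unit vector $g$. Each point $x$ has $1\le\sqrt d\,\langle g,x\rangle\le1.1$ with probability at least an absolute constant $c'>0$. So for some $g$, at least $c'\tau_d$ points do. Project these on $g^\perp$ and normalize them. Their inner products are at most
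\[
\frac{1/2-1/d}{1-1.21/d}\le\frac12-\frac{0.39}d,
\]
so their distances are at least $1+1/(3d)$. In particular $\tau_{d-1}\ge c'\tau_d$. Repeating the argument in $\R^{d-1}$ gives $c'^2\tau_d$ unit vectors in $\R^{d-2}$ at distances at least $1+\frac1{3(d-1)}\ge1+\frac1{4(d-2)}$. The last claim follows from the exponential growth of $\tau_d$.
\end{proof}

\paragraph{Tree models.}
Fix $\alpha\in(0,1/8]$ and put $b=\alpha/(10C_0)$. Take a rooted tree in which node $v$ has $M_v<\infty$ children, and write $v^-$ for the parent of $v$. We give each node a position $x_v\in\ell^2$ and a step $s_v$. The root $o$ has $x_o=be_2$ and $s_o=b/10$. The children of $v$ are placed at $x_v+s_vu_1,\dots,x_v+s_vu_{M_v}$, where the $u_i$ form a code as above in the span of $e_3,\dots,e_{D(M_v)+2}$. Each child has step $s_v/(80D(M_v))$.

A \emph{tree point} is the position of a node or the limit of the positions along an infinite branch. It is \emph{below} $v$ if its path from the root contains $v$. Points below $v$ are within $2s_v$ of $x_v$, and $x_v$ is at distance at least $s_{v^-}+20s_v$ from its siblings. It follows that for $x$ below $v$,
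\begin{equation}\label{eq:sep}
\|x-x_{v^-}\|\le s_{v^-}+2s_v,\qquad\|x-x'\|\ge s_{v^-}+16s_v ,
\end{equation}
where $x'$ is any tree point other than $x_{v^-}$ that is not below $v$. This is immediate if $x'$ is below a sibling of $v$. Otherwise let $u$ be the first node on the path to $v$ that is not on the path of $x'$. Then $\|x-x'\|\ge s_{u^-}-2s_u\ge78s_u\ge78s_{v^-}$.

In a \emph{tree model}, $X=e_1/\sqrt2$ with probability $\alpha$; we call such vertices \emph{ballast}. Otherwise $X$ is the endpoint of a random walk down the tree, which may stop at a node or continue forever. Put
\[
\mu(v)=\Pr[X\text{ is below }v],\qquad\nu(v)=\Pr[X=x_v].
\]
Tree points are orthogonal to $e_1$, and their inner products lie in $[0,2b^2]$. So this is a random dot product graph. Distinct walks end at distinct points, and hence $L^*=0$ whenever $Y$ is a function of the walk.

The purpose of the ballast is to absorb all surplus coordinates of the embedding. Let $r_n=2+\max\{D(M_v):M_v\ge1,\ v\text{ has depth less than }\log n\}$.

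\begin{lemma}\label{lem:embed}
Suppose $r_n\le d_n$. On an event $\mathcal E_n$ of probability tending to one, there is a linear isometry $\mathbf W:\R^{d_n}\to\ell^2$ such that $\hat X_i=\mathbf WZ_i/\sqrt\rho$ satisfies
\[
\sum_{i\text{ not ballast}}\|\hat X_i-X_i\|^2=O\big(r_nn/\sqrt\Delta\big),
\]
and $|\langle\hat X_i,e_2\rangle|\le n^{-1/2}$ for every ballast vertex $i$.
\end{lemma}
\begin{proof}
Stopping every walk at depth $\lceil\log n\rceil$ moves each position by at most $80^{-\log n}\le n^{-4}$. The original and the modified graphs can be coupled to agree with probability at least $1-n^{-2}$. We may therefore assume that the tree points lie in the span of $e_2,\dots,e_{r_n}$.

The matrix $\bA$ is block diagonal, with a ballast block $\bA_0$ and a tree block $\bA_1$. Let $\bP_0$ and $\bP_1$ be $\rho$ times the corresponding Gram matrices. They are positive semidefinite, with ranks at most $1$ and $r_n-1$. By Proposition~\ref{prop:lr} and the law of large numbers, with probability tending to one,
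\[
\|\bA_1-\bP_1\|\le\frac{\alpha\sqrt\Delta}5,\qquad\|\bA_0-\bP_0\|\le C_0\sqrt\Delta,\qquad\|\bA_0-\bP_0\|_F^2\ge\frac{\alpha^2n\Delta}5 .
\]
The last two bounds show that at least $\alpha^2n/(8C_0^2)$ singular values of $\bA_0-\bP_0$ exceed $\alpha\sqrt\Delta/4$. For $\bA_0$ the count is smaller by at most one, so it exceeds $d_n$ for large $n$. Thus every eigenvalue retained by the embedding has magnitude above $\|\bA_1-\bP_1\|$. By Weyl's inequality, the retained eigenvalues of $\bA_1$ are positive and number at most $r_n-1$. Also, at most $r_n\le d_n$ eigenvalues of $\bA$ exceed $C_0\sqrt\Delta$ in magnitude, so none of those is discarded.

Let $\hat\bP_1$ be the retained part of $\bA_1$. It is the Gram matrix of the $Z_i-\xi_i$ over the tree block. We have shown that $\|\hat\bP_1-\bP_1\|\le2C_0\sqrt\Delta$, and by the rank bounds $\|\hat\bP_1-\bP_1\|_1\le4C_0r_n\sqrt\Delta$. Now suppose $\mathbf B$ and $\mathbf B'$ have the same size, and put $\mathbf S=\mathbf B\mathbf B^\top$ and $\mathbf T=\mathbf B'\mathbf B'^\top$. Then
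\begin{align*}
\min_{\mathbf O\text{ orthogonal}}\|\mathbf B\mathbf O-\mathbf B'\|_F^2
&=\operatorname{tr}\mathbf S+\operatorname{tr}\mathbf T-2\|\mathbf S^{1/2}\mathbf T^{1/2}\|_1\\
&\le\|\mathbf S^{1/2}-\mathbf T^{1/2}\|_F^2\le\|\mathbf S-\mathbf T\|_1 .
\end{align*}
The last step is the inequality of \citet{ps}.

Apply this to $\hat\bP_1$ and $\bP_1$, padding the embedding with zero columns if needed. We obtain an isometry from the coordinates belonging to $\bA_1$ into the span of $e_2,\dots,e_{r_n}$. Extend it to $\mathbf W$ by sending the coordinates belonging to $\bA_0$ into the orthogonal complement of that span. Both claims follow on rescaling by $\sqrt\rho$ and using $\|\xi_i\|/\sqrt\rho\le n^{-1/2}$.
\end{proof}

The next proposition says that a heavy parent controls the votes of the vertices below its light children. Let $K\ge1$ be an integer, and let $\mathcal V$ be a set of nodes whose parents all have the same step $s$. We say that vertex $i$ \emph{escapes} $(\mathcal V,K)$ if $X_i$ is below some $v\in\mathcal V$ and, for some $k\in[K,2K]$, at most half of the vertices in $N_k(i)$ have latent position $x_{v^-}$.

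\begin{proposition}\label{prop:escape}
Suppose $r_n\le d_n$ and $r_n=o(\log n)$, and fix a sequence $t_n=n^{-o(1)}$. The following holds for all large $n$. If $\omega\ge16$ and every $v\in\mathcal V$ satisfies
\begin{equation}\label{eq:heavy}
s_v\ge t_n,\qquad\mu(v)\le\frac K{\omega n},\qquad\nu(v^-)\ge\frac{\omega K}n,
\end{equation}
then $\Pr[\mathcal E_n\text{ holds and }I\text{ escapes }(\mathcal V,K)]\le40/(\omega K)+n^{-\delta/4}$.
\end{proposition}
\begin{proof}
Suppose $X_I$ is below $v\in\mathcal V$. The number of other vertices below $v$ is binomial with mean at most $K/\omega$. The number at $x_{v^-}$ is binomial with mean at least $\omega K/2$. By Chebyshev's inequality, except with probability $40/(\omega K)$, the first number is less than $K/4$ and the second is at least $4K$. Assume this and $\mathcal E_n$.

Call a non-ballast vertex \emph{displaced} if $\|\hat X_i-X_i\|>t_n$. By Lemma~\ref{lem:embed} there are at most $n^{1-\delta/3}$ of them. Call $v\in\mathcal V$ \emph{polluted} if at least $K/4$ displaced vertices $i$ have $X_i$ or $\hat X_i$ within $2s$ of $x_v$.

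The positions of the nodes in $\mathcal V$ are $s$-separated, by Eq.~\eqref{eq:sep}. These nodes have depth less than $\log n$ because $s_v\ge t_n$, so their positions lie in a subspace of dimension $r_n$. Any point of $\ell^2$ is thus within $2s$ of at most $5^{r_n}$ of them. Hence at most $8\cdot5^{r_n}n^{1-\delta/3}/K$ nodes are polluted. The polluted nodes with at most $2K$ vertices below them account for at most $16\cdot5^{r_n}n^{1-\delta/3}$ vertices. At a further cost of $n^{-\delta/4}$ in probability, we may therefore assume that $I$ is not displaced and that $v$ is not polluted.

Now more than $2K$ vertices at $x_{v^-}$ are not displaced. By Eq.~\eqref{eq:sep} they are embedded within $s+4s_v$ of $\hat X_I$. So for $k\le2K$, all of $N_k(I)$ is embedded within that distance. This excludes the ballast, since every tree point has $e_2$-coordinate $b\ge10s$. It also excludes every vertex that is not displaced, not below $v$ and not at $x_{v^-}$, since those are at distance at least $s+14s_v$. A displaced member of $N_k(I)$ is embedded within $s+7s_v\le2s$ of $x_v$, so there are fewer than $K/4$ of those. Fewer than $K/4$ members are below $v$. All remaining members are at $x_{v^-}$, and for $k\ge K$ they are a strict majority.
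\end{proof}

To prove Theorem~\ref{thm:neg} we let the branching numbers grow polynomially with the depth. One such tree defeats a fixed proportion of the scales of $k$. Several shifted copies together defeat all of them.

\begin{proof}[Proof of Theorem~\ref{thm:neg}]
Let $\alpha=\epsilon/8$, $\beta=1-1/\gamma-\alpha$ and $G=\lceil1/\alpha\rceil$. Choose $\gamma'$ with $1/(1-\beta)<\gamma'<\gamma$, and put $f(x)=\gamma'x\log_2x$ for $x\ge1$. Implied constants below depend only on these parameters.

\emph{The model.} The root has $\nu(o)=\alpha$ and children $v_0,v_1,\dots,v_G$. The node $v_0$ is a leaf of probability $\zeta\le\alpha/200$, to be chosen last. The remaining probability $1-2\alpha-\zeta$ is split equally among $v_1,\dots,v_G$.

For $j\ge1$, the subtree of $v_g$ has $N_{g,j}=2^{\lfloor f(j+g/G)\rfloor}$ nodes on its level $j$, and $N_{g,0}=1$. Each node on level $j-1$ has $M_{g,j}=N_{g,j}/N_{g,j-1}\asymp j^{\gamma'}$ children. At such a node the walk stops with probability $p_{g,j}=M_{g,j}^{\beta-1}\,\mathbb I\{j\ge j_0\}$, and otherwise moves to a uniformly chosen child. Since $\gamma'(1-\beta)>1$, we can fix $j_0$ so that $\sum_jp_{g,j}\le\alpha/200$ for each $g$.

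Let $Y=1$ exactly when the walk stops at a node other than the root. Then $\Pr[Y=1]\le\alpha/100$. For each $g\ge1$, the walk enters $v_g$ and never stops with probability at least $(1-3\alpha)/G$.

Nodes of depth less than $\log n$ have $O((\log n)^{\gamma'})$ children, which is at most $c_1\tau_{d_n}$ for large $n$. Lemma~\ref{lem:code} gives $r_n\le d_n$ and $r_n=O(\log\log n)$.

\emph{Small $k$.} Let $K\le n$ be a power of two, and define $x\ge1$ by $f(x)=\log_2(n/K)$. Say that $K$ \emph{catches} $g\in\{1,\dots,G\}$ if some integer $j$ satisfies
\[
x+\alpha\le j+g/G\le x+\beta-\alpha .
\]
Each $K$ catches at least $(\beta-2\alpha)G-1\ge(\beta-3\alpha)G$ values of $g$. For such a $g$, let $\mathcal V$ be level $j$ of the subtree of $v_g$. If $j\ge j_0$ and $v\in\mathcal V$, then
\[
\mu(v)\asymp\frac1{N_{g,j}},\qquad\nu(v^-)\asymp\frac{x^{\gamma'\beta}}{N_{g,j}},\qquad N_{g,j}\asymp\frac nK\,x^{\gamma'(j+g/G-x)} .
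\]
So the last two conditions in Eq.~\eqref{eq:heavy} hold with some $\omega=\omega_n(K)\asymp x^{\gamma'\alpha}$. Fix $c\le\alpha/16$, not depending on $\zeta$, such that $K\le cn$ implies $j\ge j_0$ and $\omega\ge16$. Since $j=O(\log n/\log\log n)$, we also have
\[
s_v\ge s_o(80r_n)^{-(j+1)}\ge n^{-o(1)}
\]
uniformly in $K$ and $g$.

Sum the bound of Proposition~\ref{prop:escape} over all powers of two $K\le cn$ and all $g$ that they catch. The sum tends to zero by dominated convergence, because $\sum_K1/K\le2$ and $\omega_n(K)\to\infty$ for each fixed $K$. Hence only $o_{\Pr}(n)$ vertices escape any of these pairs $(\mathcal V,K)$.

Given $k\le cn$, take $K$ with $K\le k<2K$. Consider a vertex whose walk enters a caught subtree and never stops. Its label is $0$, and unless it escapes it is classified as $1$. Therefore
\[
\min_{k\le cn}\hat L_n(k)\ge(\beta-3\alpha)(1-3\alpha)-o_{\Pr}(1)\ge1-\frac1\gamma-7\alpha-o_{\Pr}(1).
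\]
This proves the first claim. The constant on the right exceeds $\alpha$, and hence $c/40$.

\emph{Large $k$.} Put $\zeta=c/32$. For powers of two $K\in[cn/2,\alpha n/16]$, Eq.~\eqref{eq:heavy} holds with $\mathcal V=\{v_0\}$ and $\omega=16$. The vertices at $x_{v_0}$ have label $1$ and those at the root have label $0$. So all but $o_{\Pr}(n)$ of the former are misclassified for every $k\in(cn,\alpha n/16]$. Finally, with probability tending to one, fewer than $\alpha n/32$ vertices have label $1$. Every vertex is then classified as $0$ when $k>\alpha n/16$. Thus $\min_{k>cn}\hat L_n(k)\ge c/32-o_{\Pr}(1)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:fixed}]
Let $\alpha=\min\{\epsilon/2,1/8\}$. We build a tree in stages $t=1,2,\dots$, each adding finitely many levels. All nodes on a level have the same number of children, a power of two, and the walk chooses among them uniformly. Let $Y=1$ exactly when the walk stops.

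Suppose the last level built before stage $t$ has $N'$ nodes, and put $M=16^t$. Take $n=n_t$ large, and let $N$ be the power of two in $[2^tn/k_n,\,2^{t+1}n/k_n)$. Since $k_n=o(n)$ we may assume $N\ge MN'$. Add one level with branching number less than $M$, and then levels with branching number $M$, so as to arrive at a level $\mathcal V$ with exactly $N$ nodes. At the parents of these nodes the walk stops with probability $\alpha2^{-t}$. It stops nowhere else in this stage. End the stage with levels of branching number one, until the depth exceeds $\log n$.

We have $r_n=O(t)$, so for large $n_t$ we have $r_n\le\min\{d_n,\log\log n\}$. The stage takes at most $1+\log N/\log M$ levels to reach $\mathcal V$, and each divides the step by $O(t)$. So for $n_t$ large enough, every $v\in\mathcal V$ has $s_v\ge n^{-O(\log(2t)/t)}$. Moreover
\[
\mu(v)\le\frac1N\le2^{-t}\frac{k_n}n,\qquad\nu(v^-)\ge(1-2\alpha)\,\alpha2^{-t}\frac MN\ge\alpha4^{t-1}\frac{k_n}n .
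\]
Proposition~\ref{prop:escape} thus applies along $(n_t)$, with $K=k_n$ and $\omega\to\infty$. With probability at least $1-2\alpha$, vertex $I$ is not ballast and its walk never stops. Its label is then $0$, and unless it escapes it is classified as $1$. Hence $L_{n_t}(k_{n_t})\ge1-2\alpha-o(1)$.
\end{proof}

\section{Extensions}\label{sec:ext}

\subsection{Observed Features}
Suppose that $X$ takes values in the unit ball of $\ell^2$ and is observed. Let $Z_i$ consist of the first $d_n$ coordinates of $X_i$, plus $\xi_i$. Theorems~\ref{thm:pos}, \ref{thm:neg} and \ref{thm:fixed} then hold with $\rho=1$ and with $L^*$ the ordinary Bayes error.

Indeed, Lemmas~\ref{lem:transfer} and \ref{lem:close} use the graph only to bound the norms of the $Z_i$. Lemma~\ref{lem:eig}, with the coordinates in the role of the $\phi_l$, follows at once from Lemma~\ref{lem:close}. The conclusion of Lemma~\ref{lem:embed} holds with $\mathbf W$ the inclusion, because each $Z_i$ is within $2/n$ of $X_i$. So $\tau_d=(\log n)^{1+o(1)}$ is also the critical dimension for Stone's original problem.

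\subsection{Weighted Votes}
Every nonincreasing probability vector $(w_i)$ has the form of Eq.~\eqref{eq:w}, with $\pi_k=k(w_k-w_{k+1})$ and $w_n=0$. Its weighted vote at vertex $i$ is $\sum_k\pi_k\hat\eta_k(i)$. By Eq.~\eqref{eq:L1} and the triangle inequality, this vote is universally consistent under Eq.~\eqref{eq:cond}. Below the critical dimension one can therefore dispense with $k$ altogether, and give the $i$th neighbor a weight proportional to $1/i$.

Above the critical dimension, weights do not help. Suppose they are nonincreasing and satisfy Stone's conditions, $w_1\to0$ and $\sum_{i>\epsilon n}w_i\to0$ for all $\epsilon>0$. Then $\sum_{k>cn}\pi_k\to0$. Take the model of Theorem~\ref{thm:neg}. Let $B$ be its set of positions with label $1$, let $p>0$ be its first lower bound, and let $W$ be the weight that $I$ gives to vertices in $B$. The proof shows that $\E[W\,\mathbb I\{X_I\notin B\}]\ge p/2-o(1)$. So with probability at least $p/4-o(1)$ we have $X_I\notin B$ and $W\ge p/4$.

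Now relabel the model, with $\eta=1$ on $B$ and $\eta=1/2-p/16$ elsewhere. The neighbors do not change. On the event just described, the vote has conditional mean at least $1/2+p/16$ and conditional variance at most $w_1\to0$, while the Bayes rule predicts $0$. The excess error is therefore at least $p^2/32-o(1)$.

\section{Conclusion}

Spectral embedding followed by nearest neighbors reaches the Bayes error on every exchangeable graph model, for almost every $k$ on a logarithmic scale, provided the dimension grows while its kissing number stays slightly below $\log n$. Once the kissing number exceeds $(\log n)^\gamma$ for some $\gamma>1$, a single model defeats every $k$. Both facts come from counting the scales at which a small set of vertices can act as hubs.

The lower bounds are worst-case statements, and they do not prevent larger dimensions from working on regular models. We have not resolved the window $\tau_{d_n}=(\log n)^{1+o(1)}$ beyond the range of Theorem~\ref{thm:pos}. Our lower bounds also assume that degrees grow like a power of $n$, and it remains open whether sparser graphs have a larger critical dimension.

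\end{document}
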